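\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\title{Which sets of solutions can be hidden in model RB?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider model RB with arity $k$, domain size $n^\alpha$ where $\alpha>1/k$, $rn\ln n$ constraints and satisfiability threshold $r_c$. We ask which sets of assignments can be imposed as solutions, after a secret renaming of values, while changing the distribution of the instance by $o(1)$ in total variation. Every set $F$ that uses at most $(\ln n)^{1/(k+1)}$ values per variable has a sharp threshold $r_c/\kappa(F)$, where $\kappa(F)$ is an explicit density. For two assignments agreeing on a fraction $s$ of the variables the threshold is $r_c(2-s)/(2-s^k)$, so some pairs cannot be hidden in part of the satisfiable phase. Nevertheless, exponentially many solutions can be hidden at every fixed $r<r_c$. Over all generators that choose the solutions independently of the constraint scopes, the maximum number is $e^{(h+o(1))n}$, where $h$ is the piecewise linear interpolation of the logarithm at $(r_c/r)^{1/(k-1)}$. Cartesian products attain this exponent.
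\end{abstract}

\section{Introduction}

Satisfiable benchmarks for constraint satisfaction problems (CSPs) are usually made by fixing a solution and then drawing constraints that respect it. Ideally the resulting forced instance cannot be told from an unforced one, and then no algorithm can profit from the forcing. Juels and Peinado \cite{JP} used a comparison of this kind for hidden cliques. For random CSPs it is known as quiet planting \cite{AC,KZ,BCE}.

Less is known about several solutions. Achlioptas, Jia and Moore \cite{AJM} hid two complementary assignments in $k$-SAT. Hsieh, Mohanty and Xu \cite{HMX} outlined a way to plant a subcube by planting an independent set of variables. Recently Ahmadi et al.\ \cite{Ahm} planted sets of arbitrary geometry in $k$-SAT. Their sets have fewer than $2^k$ elements, and their guarantee concerns statistical query algorithms.

Model RB, introduced by Xu and Li \cite{XL}, is a random CSP with growing domains and an exactly known satisfiability threshold $r_c$. Its forced instances are standard benchmarks \cite{XBHL}, and its solution space has been studied both without and with a planted solution \cite{XZLG,XZ}. Zhou \cite{Zhou} imposed two solutions with an arbitrary similarity number, and showed that for $r<r_c$ the expected number of solutions is asymptotically unchanged. That paper infers that algorithms perform equally on forced and unforced instances, and asks how many solutions can be hidden.

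The similarity number plays no part in the conclusions of \cite{Zhou}. This suggests a different question: \emph{does the shape of the hidden set matter, and which shapes can be hidden?} We show that it matters. For sets that use at most $(\ln n)^{1/(k+1)}$ values per variable, a single density determines the exact threshold for hiding. Close to $r_c$, a badly chosen pair of solutions is detectable, whereas a well chosen set of exponentially many solutions is not. We then optimize over all shapes, with no bound on the number of values. This gives the exact exponential number of solutions that can be hidden when the solutions are chosen independently of the constraint scopes, as they are in \cite{XBHL,Zhou}. All our statements concern total variation. So the positive results hold against every algorithm, while the tests in the negative results use exhaustive search.

Our density is an analogue of the maximum subgraph density, which governs the appearance of small subgraphs \cite{Bol} and is central in the inference of planted subgraphs \cite{MNSSZ,EH}. To prove that hiding is possible we use a second moment conditional on the scopes, which avoids higher moments altogether. To bound the number of hidden solutions, we show that the projections of any large set nearly contain those of a large Cartesian product. This step uses the pinning idea of \cite{Mon,RT,CKPZ}, which was applied to graphs of large degree in \cite{BH}.

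Section \ref{sec:main} gives the definitions and results. The threshold is proved in Section \ref{sec:thr} and its corollaries in Section \ref{sec:cor}. Section \ref{sec:cap} determines the number of solutions that can be hidden. We end with an application to independent sets and some questions.

\section{Model RB and Main results}\label{sec:main}

\subsection{Model RB}

Fix constants $k\ge2$, $\alpha>1/k$, $0<p<1$ and $r>0$. Put $d=\lfloor n^\alpha\rfloor$, $m=\lfloor rn\ln n\rfloor$ and $D=d^k$, and let $Q$ be the integer nearest to $(1-p)D$. An \emph{unforced instance} has $n$ variables with domain $[d]$ and $m$ independent constraints $(J_a,R_a)$:
\begin{itemize}
\item the \emph{scope} $J_a$ is a uniformly random sequence of $k$ distinct variables;
\item the set $R_a$ of \emph{permitted tuples} is a uniformly random $Q$-element subset of $[d]^k$.
\end{itemize}
An assignment $\sigma\in[d]^n$ is a solution if $\sigma_{J_a}\in R_a$ for every $a$. Let $\beta=-\ln(1-p)$ and $r_c=\alpha/\beta$, so that
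\begin{equation}\label{eq:scale}
Q/D=e^{-\beta+o(1)},\qquad \beta m=(r/r_c+o(1))\,n\ln d.
\end{equation}
Xu and Li \cite{XL} proved that $r_c$ is the satisfiability threshold when $k\ge1/(1-p)$. We do not need this condition. We write w.h.p.\ for ``with probability $1-o(1)$''. Note that for any $w$ distinct pairs $(a,t)$, the probability that $t\in R_a$ for all of them is at most $(Q/D)^w$.

\medskip\noindent\emph{\textbf{Forcing a set of solutions.}}
Let $F=F^{(n)}\subseteq[d]^n$ be nonempty. Write $F_i$ and $F_J$ for its projections to a variable $i$ and to a scope $J$. The \emph{width} of $F$ is $\max_i|F_i|$. We call $F$ \emph{narrow} if its width is at most $(\ln n)^{1/(k+1)}$, and a \emph{box} if $F=F_1\times\dots\times F_n$. Every set of bounded size is narrow for large $n$, but narrow sets can also be exponentially large.

Given permutations $\pi=(\pi_1,\dots,\pi_n)$ of $[d]$, let $\pi F$ be obtained by applying $\pi_i$ in coordinate $i$. We call $\pi F$ a \emph{copy} of $F$. An \emph{$F$-forced instance} is generated as follows.
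\begin{itemize}
\item Choose $\pi$ uniformly at random, and keep it secret.
\item Choose the scopes as in an unforced instance.
\item Choose each $R_a$ uniformly among the $Q$-element sets containing $(\pi F)_{J_a}$.
\end{itemize}
This requires $|F_J|\le Q$, which holds for narrow sets and large $n$. We say that $F$ \emph{can be hidden} if the total variation distance between $F$-forced and unforced instances tends to $0$, and that $F$ is \emph{exposed} if it tends to $1$. If $F$ can be hidden, then every algorithm, under every time limit, has the same success probability on the two kinds of instance up to $o(1)$.

\medskip\noindent\emph{\textbf{Density.}}
For $U\subseteq[n]\times[d]$ put $U_i=\{v:(i,v)\in U\}$ and $U^J=\prod_{i\in J}U_i$. Let $\E_J$ denote the average over a uniform scope. If $x=|U|/n$ and $|U_i|\le N$ for all $i$, then
\begin{equation}\label{eq:mac}
x^k-k^2N^k/n\ \le\ \E_J|U^J|\ \le\ x^k.
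\end{equation}
The upper bound is Maclaurin's inequality. The lower bound follows by comparing $J$ with $k$ independent uniform variables. The \emph{density} of $F$ is
\[
\kappa(F)=\max_{U\ne\emptyset}\frac{\E_J|F_J\cap U^J|}{|U|/n}.
\]
It compares the number of forced tuples per constraint with the number of values per variable. It is monotone in $F$, and taking for $U$ a single member of $F$ shows that $\kappa(F)\ge1$. Hence, by \eqref{eq:mac}, every maximizer has $|U|\ge n$. Every maximizer also has $U_i\subseteq F_i$ for all $i$.

\subsection{Main results}

\begin{theorem}\label{thm:thr}
Let $F$ be narrow.
\begin{itemize}
\item[(a)] If $\limsup r\kappa(F)<r_c$, then $F$ can be hidden.
\item[(b)] If $\liminf r\kappa(F)>r_c$, then $F$ is exposed. In fact, the solutions of an unforced instance contain a copy of $F$ with probability at most $\exp\{-\Omega(n(\ln n)^{1/(k+1)})\}$.
\end{itemize}
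\end{theorem}

Thus, away from its threshold, a narrow shape can be hidden exactly when it already occurs in unforced instances. For two solutions the density can be computed.

\begin{corollary}\label{cor:pair}
Suppose that $\sigma$ and $\tau$ agree on exactly $S_0$ variables, where $S_0/n\to s$, and put
\[
r(s)=\frac{2-s}{2-s^k}\,r_c.
\]
If $r<r(s)$, then $\{\sigma,\tau\}$ can be hidden. If $r>r(s)$, then it is exposed, and w.h.p.\ no two solutions of an unforced instance agree on exactly $S_0$ variables.
\end{corollary}

For $0<s<1$ we have $r(s)<r_c$. When $r(s)<r<r_c$, consider the algorithm that lists all solutions and outputs one only if two of them agree on exactly $S_0$ variables. It always succeeds on forced instances, and w.h.p.\ fails on unforced ones. So \cite[Theorem 4]{Zhou}, if read as a statement about all algorithms and all pairs, needs a restriction on $r$. This does not affect the result on the expected number of solutions in that paper.

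For $k=2$ the minimum of $r(s)/r_c$ is $(2+\sqrt2)/4\approx0.8536$, a constant familiar from the work of Gamarnik and Sudan on independent sets \cite{GS}. This is exactly where some similarity $s$ first disappears from unforced instances. The first moment bound in \cite{XZLG} gives $0.8815$ for $p=0.4$.

\begin{corollary}\label{cor:L}
For fixed $L$, let $r_L$ be the supremum of those $r$ at which every sequence of $L$-element sets can be hidden. Then $r_L\ge r_cL^{-(k-1)/k}$, and $r_L\sim r_cL^{-(k-1)/k}$ as $L\to\infty$.
\end{corollary}

So at a given $r$ only boundedly many \emph{arbitrary} solutions can be hidden. Far more is possible when we choose the shape. For $r<r_c$ define
\[
\lambda=(r_c/r)^{1/(k-1)},\qquad h=\overline{\ln}\,\lambda>0,
\]
where $\overline{\ln}$ agrees with $\ln$ at the positive integers and is linear between consecutive integers.

\begin{theorem}\label{thm:cap}
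Fix $r<r_c$ and $\epsilon>0$.
\begin{itemize}
\item[(a)] Some box of width at most $\lceil\lambda\rceil$ with at least $e^{(h-\epsilon)n}$ elements can be hidden.
\item[(b)] There is a property $\mathcal B$, which unforced instances have with probability $o(1)$, such that the following holds. Let $(F,I)$ be any random pair in which $F$ is a set of at least $e^{(h+\epsilon)n}$ solutions of the instance $I$, and in which the scopes of $I$ are independent and uniform given $F$. Then $I$ has $\mathcal B$ w.h.p.
\end{itemize}
\end{theorem}

The generator in (a) runs in polynomial time. In (b) the set $F$ may have any width and a secret random shape, and the permitted tuples may be chosen by any rule.

The assumption on the scopes cannot simply be dropped, since one could draw an unforced instance and declare all its solutions hidden. It can, however, be replaced by a bound on the width.

\begin{theorem}\label{thm:width}
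Fix $r<r_c$, and let $\lceil\lambda\rceil\le K\le\exp\{(\ln n)^{1/(5k)}\}$. W.h.p.\ the largest set of solutions of width at most $K$ in an unforced instance has $e^{(h+o(1))n}$ elements.
\end{theorem}

\section{Proof of Theorem \ref{thm:thr}}\label{sec:thr}

We use the Chernoff bounds in the following form. If $Y$ is a sum of independent random variables with values in $[0,B]$, then for $\mu\ge\E Y$, $z>1$ and $0<\eta<1$,
\begin{align}
\Prob[Y\ge z\mu]&\le\exp\{-z\mu(\ln z-1+1/z)/B\},\label{eq:up}\\
\Prob[Y\le(1-\eta)\E Y]&\le\exp\{-\eta^2\E Y/(2B)\}.\label{eq:low}
\end{align}
In this section $K=\lfloor(\ln n)^{1/(k+1)}\rfloor$ and $V=\{(i,v):v\in F_i\}$. For $U\subseteq V$ let
\[
Y(U)=\sum_{a=1}^m|F_{J_a}\cap U^{J_a}|
\]
be the number of forced tuples inside $U$. The bounds above apply to $Y(U)$ with $B=K^k$.

\subsection{$r\kappa(F)<r_c$}

Choose constants $1\le\kappa_0<\kappa_1<r_c/r$ such that $\kappa(F)\le\kappa_0$ for large $n$.

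\begin{lemma}\label{lem:scopes}
W.h.p.\ the scopes satisfy the following.
\begin{itemize}
\item[(i)] Every variable lies in at most $\ln^2n$ scopes, and every pair of variables lies in at most two.
\item[(ii)] $Y(U)\le\kappa_1|U|m/n$ for all $U\subseteq V$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:second}
Fix scopes satisfying (i) and (ii), and let $\Lambda$ be the likelihood ratio of the $F$-forced law of $(R_1,\dots,R_m)$ with respect to the unforced law. Then $\E\Lambda^2\le1+o(1)$ under the unforced law, uniformly in the scopes.
\end{lemma}

The scopes have the same law in both models. Given the scopes, the total variation distance is $\frac12\E|\Lambda-1|\le\frac12(\E\Lambda^2-1)^{1/2}$. So the two lemmas imply part (a).

\subsubsection{Proof of Lemma \ref{lem:scopes}}

The number of scopes containing a given variable is binomial with mean at most $kr\ln n$, so it exceeds $\ln^2n$ with probability $o(1/n)$. The expected number of pairs lying in three scopes is at most $n^2(mk^2/n^2)^3=o(1)$. This proves (i).

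For (ii), let $|U|=u\ge1$, $x=u/n$ and $y=\max\{1,1/x\}$. We have $\E Y(U)\le\kappa_0xm/y$. For $x\ge1$ this follows from the definition of $\kappa$, and for $x<1$ it follows from \eqref{eq:mac}. Apply \eqref{eq:up} with $\mu=\kappa_0xm/y$ and $z=y\kappa_1/\kappa_0$. Since $z\ge\kappa_1/\kappa_0>1$, we have $\ln z-1+1/z=\Omega(1+\ln y)$. Also $(\ln n)/K^k\ge K$. Hence, for a constant $c>0$,
\[
\Prob[Y(U)\ge\kappa_1um/n]\le\exp\{-cuK(1+\ln y)\}.
\]
The number of sets $U$ of size $u$ is at most
\[
\binom{nK}{u}\le(eKy)^u\le\exp\{u(1+\ln K)(1+\ln y)\}.
\]
As $K\to\infty$, (ii) fails with probability at most $\sum_{u\ge1}e^{-cuK/2}=o(1)$.\qed

\subsubsection{Proof of Lemma \ref{lem:second}}

\textbf{Step 1.} We reduce the second moment to the overlap of two copies. Let $f_a=|F_{J_a}|\le K^k$, and let $q_j=\prod_{l=0}^{j-1}\frac{Q-l}{D-l}$ be the probability that an unforced constraint permits $j$ given tuples. Then
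\[
\Lambda=\E_\pi\prod_a\frac{\mathbf 1[(\pi F)_{J_a}\subseteq R_a]}{q_{f_a}},\qquad
\E\Lambda^2=\E_{\pi,\pi'}\prod_a\frac{q_{2f_a-c_a}}{q_{f_a}^2},
\]
where $\pi,\pi'$ are independent and $c_a=|(\pi F)_{J_a}\cap(\pi'F)_{J_a}|$. The factors of $q_j$ are decreasing, so
\[
\frac{q_{2f_a-c_a}}{q_{f_a}^2}\le\frac{q_{f_a-c_a}}{q_{f_a}}\le e^{\beta'c_a},\qquad
\text{where }\beta'=\ln\frac{D}{Q-K^k}=\beta+o(1).
\]
Let $S=\{(i,v)\in V:\pi_i(v)\in\pi'_i(F_i)\}$. A tuple of $F_{J_a}$ whose image under $\pi$ lies in $(\pi'F)_{J_a}$ belongs to $S^{J_a}$. Thus $\sum_ac_a\le Y(S)$. Moreover, for $U\subseteq V$ the sets $\pi_i(U_i)$ are independent uniform subsets of $[d]$ of sizes $|U_i|$. Therefore
\begin{equation}\label{eq:S}
\E\Lambda^2\le\E e^{\beta'Y(S)},\qquad \Prob[U\subseteq S]\le(K/d)^{|U|}.
\end{equation}

\textbf{Step 2.} We split $S$ into components. Join $(i,v),(j,w)\in V$ if $i\ne j$ and some scope contains both $i$ and $j$. By (i), this graph has maximum degree at most $\Delta=kK\ln^2n$. Let $\mathcal C$ be the family of its connected vertex sets of size at least $k$.

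Every tuple counted by $Y(S)$ lies in one component of $S$, and that component belongs to $\mathcal C$. Hence
\[
e^{\beta'Y(S)}\le\sum_{\mathcal D}\prod_{C\in\mathcal D}\mathbf 1[C\subseteq S]\,e^{\beta'Y(C)},
\]
where $\mathcal D$ runs over all subfamilies of $\mathcal C$ with pairwise disjoint members, including the empty one. By \eqref{eq:S},
\[
\E\Lambda^2\le\prod_{C\in\mathcal C}(1+w(C))\le\exp\Big\{\sum_{C\in\mathcal C}w(C)\Big\},\qquad
w(C)=(K/d)^{|C|}e^{\beta'Y(C)}.
\]

\textbf{Step 3.} We show that the last sum is $o(1)$. A connected set of size $u$ is the vertex set of a walk of length $2(u-1)$, so there are at most $nK\Delta^{2u}$ such sets. Consequently, uniformly in $u$,
\begin{equation}\label{eq:size}
\sum_{|C|=u}w(C)\le n^{1-(\alpha-o(1))u}\max_{|C|=u}e^{\beta'Y(C)}.
\end{equation}
Since $r\kappa_1<r_c$, (ii) gives $\beta'Y(C)\le(1-\eta)\alpha u\ln n$ for a constant $\eta>0$. So the sizes $u>u_0=\lceil4/(\eta\alpha)\rceil$ contribute at most $\sum_{u>u_0}n^{1-\eta\alpha u/2}=o(1)$.

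For $k\le u\le u_0$, (i) gives $Y(C)\le2\binom uk=O(1)$. Then \eqref{eq:size} is at most $n^{1-k\alpha+o(1)}$, which is $o(1)$ because $k\alpha>1$.\qed

\subsection{$r\kappa(F)>r_c$}

Let $U\subseteq V$ attain $\kappa(F)$. Then $|U|\ge n$ and $\E Y(U)=\kappa(F)|U|m/n\ge m$. Choose a constant $\eta>0$ such that $(1-\eta)r\kappa(F)/r_c\ge1+2\eta$ for large $n$. By \eqref{eq:low}, $Y(U)\ge(1-\eta)\E Y(U)$ except with probability $e^{-\Omega(nK)}$. Fix scopes for which this inequality holds.

If $\pi F$ consists of solutions, then the images under $\pi$ of the $Y(U)$ forced tuples inside $U$ are all permitted. These images depend only on the restriction of $\pi$ to $U$, and there are at most $d^{|U|}$ restrictions. By \eqref{eq:scale}, the probability that some copy consists of solutions is at most
\[
d^{|U|}(Q/D)^{Y(U)}\le d^{-\eta|U|}\le d^{-\eta n}.
\]
The solutions of an $F$-forced instance always contain a copy of $F$, so $F$ is exposed.\qed

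\medskip\noindent\textbf{Remark.} Part (a) needs some bound on the width. Let $N=\lceil\ln^2n\rceil$, and take a box with $\lfloor n/N\rfloor$ sides of size $N$ and all other sides of size $1$. By \eqref{eq:mac} its density is at most $2^{k-1}$. W.h.p.\ some scope meets only long sides, and the corresponding forced constraint permits a product of $k$ sets of size $N$. An unforced instance has such a constraint with probability at most $md^{kN}(Q/D)^{N^k}=o(1)$. So this box is exposed for every $r>0$.

\section{Proofs of the corollaries}\label{sec:cor}

\subsection{Proof of Corollary \ref{cor:pair}}

Put $F=\{\sigma,\tau\}$, $s_0=S_0/n$ and $\kappa^*=(2-s_0^k)/(2-s_0)\ge1$. Suppose that $U$ consists of $xn$ pairs $(i,v)$ used by both assignments, $yn$ used only by $\sigma$, and $zn$ used only by $\tau$. Then $0\le x\le s_0$, $0\le y,z\le1-s_0$, and
\[
\E_J|F_J\cap U^J|=G(x,y,z)+O(1/n),\qquad G=(x+y)^k+(x+z)^k-x^k.
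\]
The function $G-\kappa^*(x+y+z)$ is convex in each variable separately. As in \cite{Zhou}, it is therefore enough to examine the corners. At a corner with $xyz=0$ we have $G\le x+y+z$, so the function is nonpositive. At $(s_0,1-s_0,1-s_0)$ it is zero. Since maximizers have $|U|\ge n$, we obtain $\kappa(F)=\kappa^*+O(1/n)$, and Theorem \ref{thm:thr} gives the threshold.

Two pairs with the same set of agreeing variables are copies of each other. The last assertion follows by summing the bound in Theorem \ref{thm:thr}(b) over at most $2^n$ such sets.\qed

\subsection{Proof of Corollary \ref{cor:L}}

If $|F|=L$, then \eqref{eq:mac} gives $\kappa(F)\le\max_{x>0}\min\{L,x^k\}/x=L^{(k-1)/k}$. Theorem \ref{thm:thr}(a) yields the lower bound on $r_L$.

For the upper bound we repeat a Reed--Solomon code. Let $L$ be large, and let $b$ be the largest prime with $b^k\le L$, so that $b\sim L^{1/k}$. Identify $\mathbb F_b$ with a subset of $[d]$. Let $F$ consist of the $b^k$ assignments $i\mapsto g(i\bmod b)$, where $g\in\mathbb F_b[t]$ has degree less than $k$. Each variable takes $b$ values, and $|F_J|=b^k$ whenever the members of $J$ are distinct modulo $b$. Hence $\kappa(F)\ge b^{k-1}(1-k^2/b)$ for large $n$. Adding assignments until there are $L$ does not decrease the density. Now apply Theorem \ref{thm:thr}(b).\qed

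\section{Proofs of Theorems \ref{thm:cap} and \ref{thm:width}}\label{sec:cap}

\subsection{Lower bounds}

Choose $\lambda'\in(1,\lambda)$ with $\overline{\ln}\,\lambda'>h-\epsilon$. Let $F$ be a box whose sides have size $\lfloor\lambda'\rfloor$ or $\lceil\lambda'\rceil$, with total size $\lfloor\lambda'n\rfloor$. Then $\ln|F|=n\,\overline{\ln}\,\lambda'+O(1)$. By \eqref{eq:mac}, $\kappa(F)\le(\lambda')^{k-1}<r_c/r$, so $F$ can be hidden by Theorem \ref{thm:thr}. This proves Theorem \ref{thm:cap}(a). It also shows that w.h.p.\ the solutions of an unforced instance contain a copy of $F$, which is the lower bound in Theorem \ref{thm:width}.

\subsection{Upper bounds}

Call a distribution $\nu$ on scopes \emph{$\rho$-spread} if any two given variables both lie in $J\sim\nu$ with probability at most $\rho$. We write $H$ for entropy, $H_2$ for the binary entropy function and $I(\cdot\,;\cdot)$ for mutual information, all with natural logarithms. We need the following form of the pinning lemma.

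\begin{proposition}\label{prop:pin}
Let $\sigma$ be a random element of a set of width at most $K$, let $\nu$ be $\rho$-spread, and let $N\ge2$. There is $\theta\in[1/N,2/N]$ such that, if $T$ contains each variable independently with probability $\theta$, then
\[
\E_T\E_{J\sim\nu}\Big[\sum_{i\in J}H(\sigma_i|\sigma_T)-H(\sigma_J|\sigma_T)\Big]\le\rho nN^{k-1}\ln K.
\]
\end{proposition}

\begin{proof}
The polynomial $g(\theta)=\sum_i\E_TH(\sigma_i|\sigma_{T\setminus\{i\}})$ takes values in $[0,n\ln K]$ for $0\le\theta\le1$, and
\[
-g'(\theta)=\sum_{i\ne j}\E_TI(\sigma_i;\sigma_j|\sigma_{T\setminus\{i,j\}})\ge\sum_{i\ne j}\E_TI(\sigma_i;\sigma_j|\sigma_T).
\]
The inequality holds because $I(\sigma_i;\sigma_j|\sigma_T)=0$ when $T$ meets $\{i,j\}$. By the mean value theorem, the last sum is at most $Nn\ln K$ for some $\theta\in[1/N,2/N]$.

For $J=(i_1,\dots,i_k)$, the chain rule shows that the expression in brackets equals
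\[
\sum_{a<b}I(\sigma_{i_a};\sigma_{i_b}|\sigma_{T\cup B_a}),\qquad B_a=\{i_1,\dots,i_{a-1}\}.
\]
Here $|B_a|\le k-2$, and $T\cup B_a$ has the law of $T$ conditioned on $B_a\subseteq T$. So the expectation of each term is at most $N^{k-2}\E_TI(\sigma_{i_a};\sigma_{i_b}|\sigma_T)$. Averaging over $J\sim\nu$ proves the claim.
\end{proof}

The next lemma is deterministic, and is the reason that boxes are optimal.

\begin{lemma}\label{lem:box}
Fix $\epsilon>0$. Let $K$, $\rho$ and an integer $N$ depend on $n$, with $N\to\infty$, $\ln K=o(N)$ and $\zeta:=(\rho nN^{3k})^{1/2}\to0$. The following holds for all large $n$. For every $\rho$-spread $\nu$ and every $F$ of width at most $K$ with $|F|\ge e^{(h+\epsilon)n}$, there is $A\subseteq[n]\times[d]$ such that
\[
\max_i|A_i|\le N,\qquad x:=|A|/n\ge\lambda+\epsilon,\qquad \E_{J\sim\nu}|A^J\setminus F_J|\le\sqrt\zeta\,x.
\]
\end{lemma}

Our test looks for such a set $A$. Put $\gamma=\epsilon/(2\lambda)$, and choose constants $\xi,\eta\in(0,1/2)$ with
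\[
(1+\gamma)\big(1-\xi-H_2(\xi)/\beta\big)>1+\gamma/2,\qquad(1-\eta)(1+2\gamma)>1+\gamma.
\]
Let $W(A)=\sum_a|A^{J_a}|$ and $W^-(A)=\sum_a|A^{J_a}\setminus R_a|$. Call $A$ a \emph{witness} if
\[
|A|\ge n,\qquad\beta W(A)\ge(1+\gamma)|A|\ln d,\qquad W^-(A)\le\xi W(A).
\]
Let $\mathcal B$ be the property of having a witness.

\begin{lemma}\label{lem:null}
An unforced instance has a witness with probability $o(1)$.
\end{lemma}

We first deduce the upper bounds from the two lemmas. Suppose that $x=|A|/n\ge\lambda+\epsilon$ and
\begin{equation}\label{eq:W}
W(A)\ge(1-\eta)mx^k.
\end{equation}
Since $r/r_c=\lambda^{1-k}$ and $x/\lambda\ge1+2\gamma$, \eqref{eq:scale} gives
\[
\beta W(A)\ge(1-\eta-o(1))(x/\lambda)^{k-1}|A|\ln d\ge(1+\gamma)|A|\ln d.
\]
So $A$ is a witness provided that also $W^-(A)=o(mx)$. Furthermore, for a fixed $A$ with $x\ge1$ and $\max_i|A_i|\le N=n^{o(1)}$, \eqref{eq:mac} and \eqref{eq:low} give
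\begin{equation}\label{eq:Wfail}
\Prob[\eqref{eq:W}\text{ fails}]\le\exp\{-\Omega(m/N^k)\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cap}(b)]
Condition on $F$. Apply Lemma \ref{lem:box} with $\nu$ uniform, $\rho=k^2/n^2$, $K=d$ and $N=\lceil\ln^2n\rceil$. The resulting set $A$ depends only on $F$, so \eqref{eq:W} holds w.h.p.\ by \eqref{eq:Wfail}. Since $F$ consists of solutions, $F_{J_a}\subseteq R_a$ for every $a$. Hence $W^-(A)\le\sum_a|A^{J_a}\setminus F_{J_a}|$, and this sum has expectation at most $\sqrt\zeta\,mx$. By Markov's inequality, $W^-(A)\le\zeta^{1/4}mx$ w.h.p. Thus $A$ is a witness w.h.p., uniformly in $F$. Together with Lemma \ref{lem:null}, this proves the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:width}]
Put $N=\lfloor(\ln n)^{1/(4k)}\rfloor$. The number $W(A)$ depends on $A$ only through the sizes $|A_i|$, and $(N+1)^n\exp\{-\Omega(m/N^k)\}=o(1)$. So w.h.p.\ \eqref{eq:W} holds for all $A$ with $|A|\ge n$ and $\max_i|A_i|\le N$ simultaneously.

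Let $\nu$ be the empirical distribution of $J_1,\dots,J_m$. By Lemma \ref{lem:scopes}(i), w.h.p.\ it is $\rho$-spread with $\rho=2/m$. We have $\ln K=o(N)$ and $\rho nN^{3k}=O((\ln n)^{-1/4})$. On these events, suppose that some set $F$ of at least $e^{(h+\epsilon)n}$ solutions has width at most $K$. Lemma \ref{lem:box} then gives a set $A$ with $x\ge\lambda+\epsilon$ and $W^-(A)\le\sqrt\zeta\,mx$, and this set is a witness. By Lemma \ref{lem:null}, this happens with probability $o(1)$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:box}}

\textbf{Step 1.} We pass to a distribution that is nearly a product on most scopes. Let $\sigma$ be uniform on $F$, and let $T$ be as in Proposition \ref{prop:pin}, independent of $\sigma$. Let $\mu_i$ and $\mu_J$ be the conditional laws of $\sigma_i$ and $\sigma_J$ given $(T,\sigma_T)$. Since $\sum_iH(\sigma_i|\sigma_T)\ge\ln|F|-|T|\ln K$ and $\E|T|\le2n/N$,
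\begin{equation}\label{eq:ent}
\frac1n\sum_i\E H(\mu_i)\ge h+\epsilon-o(1).
\end{equation}
Put $\bar\mu_J=\bigotimes_{i\in J}\mu_i$. By Proposition \ref{prop:pin}, the relative entropy of $\mu_J$ with respect to $\bar\mu_J$ has mean at most $\rho nN^k$. The law $\mu_J$ is supported on $F_J$. So the inequalities of Pinsker and Jensen give
\begin{equation}\label{eq:pinsker}
\E\,\E_{J\sim\nu}\,\bar\mu_J([d]^k\setminus F_J)\le(\rho nN^k)^{1/2}.
\end{equation}

\textbf{Step 2.} We round the marginals to sets. Given $(T,\sigma_T)$, choose $A_1,\dots,A_n$ independently so that
\[
\Prob[v\in A_i]=\min\{1,N\mu_i(v)\},\qquad|A_i|\le N.
\]
To do so, place disjoint half-open intervals of these lengths in $[0,N)$, and keep the values whose intervals meet a uniformly shifted copy of $\mathbb Z$. A tuple $t$ then lies in $A^J$ with probability at most $N^k\bar\mu_J(t)$. By \eqref{eq:pinsker}, the random variable $Z=\E_{J\sim\nu}|A^J\setminus F_J|$ satisfies $\E Z\le\zeta$.

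\textbf{Step 3.} We show that the sets are large on average. Let $b=\ln(1+1/\lfloor\lambda\rfloor)$, so that $0<b<1$. By concavity of the logarithm,
\begin{equation}\label{eq:line}
\ln\ell\le h+b(\ell-\lambda)\qquad\text{for all integers }\ell\ge1.
\end{equation}
Fix $i$ and $(T,\sigma_T)$. Let $\ell$ be the number of values with $\mu_i(v)\ge1/N$, and let $w$ be the total mass of the other values. The conditional mean of $|A_i|$ is $\ell+Nw$. We claim that
\begin{equation}\label{eq:claim}
H(\mu_i)\le h+b(\ell+Nw-\lambda)+Ke^{-bN}.
\end{equation}
If $\ell=0$, then $w=1$, and \eqref{eq:claim} follows from $H(\mu_i)\le\ln K=o(N)$. If $\ell\ge1$, then
\[
H(\mu_i)\le\ln\ell+H_2(w)+w\ln K\le\ln\ell+w\ln(eK/w).
\]
The maximum of $w\ln(eK/w)-bNw$ over $w\ge0$ is $Ke^{-bN}$, so \eqref{eq:claim} follows from \eqref{eq:line}.

As $Ke^{-bN}\to0$, \eqref{eq:ent} and \eqref{eq:claim} give $\E x\ge\lambda+\epsilon/b-o(1)$. Since $b<1$ and $\E Z/\sqrt\zeta\to0$, we have $\E[x-Z/\sqrt\zeta]\ge\lambda+\epsilon$ for large $n$. Some outcome therefore has $x-Z/\sqrt\zeta\ge\lambda+\epsilon$. For that outcome $x\ge\lambda+\epsilon$ and $Z\le\sqrt\zeta\,x$. All the estimates are uniform in $F$ and $\nu$.\qed

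\subsubsection{Proof of Lemma \ref{lem:null}}

Fix the scopes, and a set $A$ with $|A|=u\ge n$ and $\beta W\ge(1+\gamma)u\ln d$, where $W=W(A)$. There are at most $e^{H_2(\xi)W}$ ways to choose at most $\xi W$ exceptions among the $W$ tuples. By \eqref{eq:scale} and the choice of $\xi$, for large $n$,
\[
\Prob[W^-(A)\le\xi W]\le e^{H_2(\xi)W}(Q/D)^{(1-\xi)W}\le d^{-(1+\gamma/2)u}.
\]
There are $\binom{nd}{u}\le(ed)^u$ sets of size $u\ge n$. Hence a witness exists with probability at most $\sum_{u\ge n}(ed^{-\gamma/2})^u=o(1)$.\qed

\section{Hiding exponentially many maximum independent sets}

Let $k=2$ and $\alpha>1/2$. As described in \cite{Zhou}, an instance defines a graph on $[n]\times[d]$. Each set $\{i\}\times[d]$ is a clique, and each forbidden tuple is an edge. The solutions are exactly the independent sets of size $n$, and no independent set is larger.

Let $r_c/2\le r<r_c$, and fix $0<\delta<r_c/r-1$. The box of Section \ref{sec:cap} gives the following generator.
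\begin{itemize}
\item Mark two random vertices in each of $\lfloor\delta n\rfloor$ cliques, and one random vertex in every other clique.
\item Repeat $m$ times: choose two cliques at random, and add $D-Q$ distinct random edges between them, never joining two marked vertices.
\end{itemize}
Any choice of one marked vertex from each clique is a maximum independent set, so whoever holds the marks knows $2^{\lfloor\delta n\rfloor}$ of them. The graph is within $o(1)$ in total variation of the unforced graph. By Theorem \ref{thm:cap}(b), any generator that imposes $2^{\delta n}$ solutions independently of the scopes, with fixed $\delta>r_c/r-1$, produces detectable RB instances.

\section{Conclusions}

For $\alpha>1/k$, a narrow set $F$ can be hidden in model RB below $r_c/\kappa(F)$ and is exposed above it. At each $r<r_c$, the largest number of solutions that can be hidden independently of the scopes is $e^{(h+o(1))n}$, and boxes attain this exponent.

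Three questions remain. Can an exposed set of bounded width ever be detected in polynomial time when $r<r_c$? What replaces $\kappa(F)$ for sets of polynomial width? And for which widths $K$ does the conclusion of Theorem \ref{thm:width} first fail?

\end{document}
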